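# Characterization of the measurable coefficients for which Hamilton-Jacobi equations with bounded speeds are well posed

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a bounded measurable coefficient $z(t,x)$ and a compact convex set $K$ of velocities. We consider all evolution Hamilton-Jacobi equations whose Hamiltonian is measurable in time, is a Lipschitz function of $x$ and $z(t,x)$, and has its characteristic velocities in $K$. Neither convexity nor coercivity is assumed. For an extension of $L^1$-viscosity solutions, we prove that this whole class satisfies comparison and weak stability if and only if, after $z$ is modified on a null set, two conditions hold: the trace of $z$ on a curve with velocities in $K$ depends continuously in $L^1$ on the curve, and the ordinary differential equations built on $z$ have forward uniqueness. Under the first condition, lower semicontinuous solutions of all the corresponding Bellman equations are unique if and only if backward uniqueness holds. We deduce comparison for Hamiltonians that are Lipschitz in the gradient and have locally bounded directional variation. We also characterize the lower semicontinuous value function of problems with transversally triggered jumps, when the jump fields commute or share one clock.

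**Keywords:** Hamilton-Jacobi equations, measurable coefficients, comparison principle, bilateral solutions, state-triggered jumps.

**AMS Classification:** 35F21, 49L25, 34A36, 34A37

## 1 Introduction

This paper asks how irregular in the state variable the data of a control problem or a differential game may be before the Hamilton-Jacobi approach breaks down.

The question arises with discontinuous trajectories. Briani and Zidani [11] study systems driven by a given Radon measure in time, with a multi-stage launcher as a motivating example. In their model the jump times are known in advance. If a stage is dropped when its tank is empty, these times depend on the control, and one is led to the system
$$
\dot q=f_0(t,q,Y,\alpha),\qquad dY=g_0(t,q,Y,\alpha)\,dt+\sum_{i=1}^l g_i(Y)\,d\big[\beta_i(t,q(t))\big]. \tag{1}
$$
The measure now depends on the trajectory, so the change of time used in [11] is not available. In the cases described in Section 2, a change of state variable removes the measure. It leaves an equation
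$$
-u_t+H(t,x,Du)=0\ \text{ in }(0,T)\times\mathbb R^N,\qquad u(T,\cdot)=\varphi, \tag{2}
$$
with
$$
H(t,x,p)=\mathcal H(t,x,z(t,x),p). \tag{3}
$$
Here $\mathcal H$ is measurable in $t$ and Lipschitz in the other variables, but $z$ may be discontinuous on a dense subset of space-time.

Hamiltonians that are measurable in $t$ and continuous in $x$ were treated by Ishii [21] and Lions and Perthame [22]. Barles [3] proved stability under weak convergence in time. Lower semicontinuous (lsc) solutions are due to Barron and Jensen [6] and Frankowska [19], and were extended to measurable time dependence in [20, 11].

For discontinuities in $x$, the established results use additional structure. Examples are convexity and coercivity [12], junctions or locally finite stratifications [4, 9], and piecewise continuous coefficients [13, 18]. The closest of these is the work of De Zan and Soravia [18] on noncoercive Isaacs equations. The preprint [23] announces comparison for stationary equations with no regularity in $x$. For (2) some condition is unavoidable, since a continuous vector field with several flows already destroys uniqueness [15].

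Our main result (Theorem 3.2) gives the exact condition. Fix a compact convex set $K$ of velocities and a bounded measurable $z$. Comparison and weak stability hold for all Hamiltonians (3) with velocities in $K$ if and only if $z$ has a representative with two properties. First, the map $\gamma\mapsto z(\cdot,\gamma(\cdot))\in L^1$ is continuous on the curves with velocities in $K$. Second, every equation
$$
\dot y=\mathcal F(t,y,z(t,y)), \tag{4}
$$
with $\mathcal F$ valued in $K$, measurable in $t$ and Lipschitz in the other variables, has forward uniqueness. Under the first property, the characterization of the lsc value function in [11] extends to all control problems built on $z$ exactly when (4) has *backward* uniqueness (Theorem 3.4). These equivalences concern the class generated by $z$. A particular Hamiltonian may be well posed for other reasons, such as controllability.

The criterion can be checked in concrete cases. It holds when $z$ is Lipschitz in $x$ in the mean along admissible curves, and this condition characterizes uniform Lipschitz bounds for the solutions (Theorem 3.7). We obtain in this way the counterpart for (2) of Bressan's theorem [7] on vector fields of bounded directional variation (Theorem 3.9). To our knowledge, this is the first comparison result for nonconvex, noncoercive evolution equations that allows a dense family of crossing interfaces.

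The proof rests on an inequality which links any subsolution to any supersolution through two solutions of a single equation (4), with no uniqueness assumption (Theorem 4.8). It builds on several known ideas. The use of an equation in doubled variables goes back to [14]; see [17] for a coupling viewpoint. Absorbing an approximation error into the test function comes from [21, 10]. We replace the time integral used there by a supremum of integrals along curves, similar to the width function of [1]. The argument for lsc solutions follows the forward and backward scheme of [19, 20].

Section 2 reduces (1) to an equation of the form (2). Section 3 defines solutions and proves the characterization theorems. It relies on the consistency, stability and uniqueness results of Section 4, whose proofs use only the definitions of Section 3.

**Notations.** We set $Q=(0,T)\times\mathbb R^N$ and $Q_T=(0,T]\times\mathbb R^N$. Closed balls are denoted by $B_r(x)$, with $B_r=B_r(0)$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Semicontinuous envelopes are denoted by $u_*$ and $u^*$.

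The set $K\subset\mathbb R^N$ is compact and convex, $v_0\in K$ is fixed, and $\partial_v=\partial_t+v\cdot D$. Let $\Gamma$ be the set of Lipschitz curves $\gamma:[0,T]\to\mathbb R^N$ with $\dot\gamma\in K$ a.e., with the uniform topology. Its closed bounded subsets are compact. We write $\Gamma(t,x)$ for the curves with $\gamma(t)=x$.

Let $\rho_\varepsilon$ be a standard mollifier supported in $B_\varepsilon$. We denote by $e^\varepsilon$ the convolution of $e$ with $\rho_\varepsilon$ in space and with a mollifier supported in $(0,\varepsilon)$ in time. For $t<0$, Hamiltonians are extended by $-v_0\cdot p$ and other data by zero.

## 2 The optimal control problem with state-triggered jumps

We first define the trajectories of (1), and then state the characterization of the value function.

### 2.1 The state equation

Transversality of the triggering surfaces is expressed by a notion from [7].

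**Definition 2.1.** Given $\eta>0$, write $(t,x)\prec(t',x')$ if $t\le t'$ and $x'-x\in(t'-t)(K+B_\eta)$. A bounded map $z$ from $U\subset\overline Q$ into a normed space has *bounded directional variation* with respect to $K$ if, for some $\eta>0$, the sums $\sum_j|z(P_j)-z(P_{j-1})|$ over finite chains $P_0\prec P_1\prec\cdots$ in $U$ are bounded.

In (1) let $q\in\mathbb R^n$ and $Y\in\mathbb R^k$. The controls are measurable, with values in a compact metric space $A$. We assume the following.

**(Hg1)** The functions $f_0,g_0$ are bounded, Borel, continuous in $a$ and uniformly Lipschitz in $(q,Y)$. The values of $f_0$ lie in a compact convex set $K_0$.

**(Hg2)** The fields $g_1,\dots,g_l$ are $C^2$, and are bounded together with their first two derivatives.

**(Hg3)** One of the following holds.

- (a) The fields $g_1,\dots,g_l$ commute, and $\beta$ is Borel with bounded directional variation with respect to $K_0$.
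- (b) $\beta=\beta_0\circ\theta$. The real clock $\theta(t,q)$ is continuous and strictly increasing for an order $\prec$ associated with $K_0$. The function $\beta_0$ is the left continuous primitive of a compactly supported Radon measure, and a graph completion [16] is chosen. Thus $\beta_0=\psi\circ\mathcal W$, with $\psi:[0,1]\to\mathbb R^l$ Lipschitz and $\mathcal W:\mathbb R\to[0,1]$ nondecreasing.

In case (a), set $z=\beta$ and let $\Psi(\zeta,\cdot)$ be the time-one flow of $\sum_i\zeta_ig_i$. In case (b), set $z=\mathcal W\circ\theta$ and let $\Psi$ solve $\partial_\zeta\Psi=\sum_i g_i(\Psi)\dot\psi_i(\zeta)$, with $\Psi(0,\xi)=\xi$.

In both cases $z$ has bounded directional variation and $\Psi(\zeta,\cdot)$ is a diffeomorphism. For bounded $\zeta$, the map $\Psi$ and its inverse are Lipschitz in both variables, and $(D_\xi\Psi)^{-1}$ is bounded and Lipschitz.

**Definition 2.2.** A trajectory of (1) is a pair $(q,Y)$ with $Y(t)=\Psi(z(t,q(t)),\xi(t))$, where $(q,\xi)$ is absolutely continuous and
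$$
\dot q=f_0(t,q,Y,\alpha),\qquad \dot\xi=D_\xi\Psi(z(t,q),\xi)^{-1}g_0(t,q,Y,\alpha). \tag{5}
$$

This is the flow transformation of [8]. When $\beta$ depends on $t$ only, the chain rule shows that it gives the graph completion solution.

### 2.2 The control problem

Let $\varphi$ be bounded, for instance zero on a closed target and one elsewhere. Let $\vartheta(t,q,Y)$ be the infimum of $\varphi(q(T),Y(T))$ over the trajectories starting from $(q,Y)$ at time $t$. Let $\bar\vartheta$ be the value function of (5) with final cost $\bar\varphi(q,\xi)=\varphi(q,\Psi(z(T,q),\xi))$.

**Theorem 2.3.** *Assume (Hg1)–(Hg3). Each control and initial condition determine exactly one trajectory. The function $\bar\vartheta_*$ is the unique bilateral solution (Definition 3.1) of the Bellman equation of (5) with final datum $\bar\varphi_*$. At every continuity point $(t,q)$ of $z$,*
$$
\vartheta_*\big(t,q,\Psi(z(t,q),\xi)\big)=\bar\vartheta_*(t,q,\xi)\qquad\text{for all }\xi .
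$$

**Proof.** Take $x=(q,\xi)$ and $K=K_0\times B_C$, with $C$ large. The dynamics in (5) takes values in $K$ and is a Lipschitz function of $(x,z)$. Lemma 3.8 shows that Theorem 3.7 applies to the distance (6) below. Existence of trajectories follows from Lemma 3.6, uniqueness from (13), and the characterization from Theorem 3.4.

The last identity holds by definition for $\vartheta$ and $\bar\vartheta$. It passes to the envelopes because the change of variables and its inverse are continuous at the points in question. ∎

**Remark 1.** Noncommuting fields with several clocks are not covered. Where two triggering surfaces cross, nearby trajectories undergo the two jumps in opposite orders, and the flow is in general discontinuous.

## 3 Equations with coefficients measurable in time and space

We measure the dependence on $x$ by a time-dependent distance.

**(Hd)** The function $d_t(x,y)$ is bounded and Borel on $[0,T]\times\mathbb R^{2N}$, and each $d_t$ is a pseudodistance.

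This is assumed throughout. The main example, for a bounded Borel map $z:\overline Q\to\mathbb R^m$, is
$$
d^z_t(x,y)=\min\{1,\ |x-y|+|z(t,x)-z(t,y)|\}. \tag{6}
$$
The assumptions on the Hamiltonian involve a constant $L$.

**(H1)** $H$ is Borel, $|H(t,x,0)|\le L$, and $H(t,x,p)-H(t,x,p')\le\max_{v\in K}\{-v\cdot(p-p')\}$.

**(H2)** $|H(t,x,p)-H(t,y,p)|\le L\,d_t(x,y)(1+|p|)$.

Assumption (H1) holds for Bellman and Isaacs Hamiltonians with dynamics in $K$ and bounded running cost.

A *$d$-field* is a Borel map $F:\overline Q\to K$ such that $|F(t,x)-F(t,y)|\le Ld_t(x,y)$ for some $L$. Its *solutions* are the curves of $\Gamma$ satisfying $\dot y=F(t,y)$ a.e. We consider three conditions on $d$.

**(D0)** If $\gamma_n\to\gamma$ in $\Gamma$, then $\int_0^Td_t(\gamma_n(t),\gamma(t))\,dt\to0$.

**(D+)** Two solutions of any $d$-field which agree at a time $t_0\in(0,T]$ agree on $[t_0,T]$.

**(D−)** Two solutions of any $d$-field which agree at a time $t_0\in(0,T]$ agree on $[0,t_0]$.

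**Definition 3.1.** Assume (H1). A continuous function $\Theta$ on an open set $U\subset Q$ is an *upper barrier* if there are $p\in\mathbb R^N$ and $\delta>0$ such that
$$
-\partial_v\Theta+v\cdot p+H(t,x,p)\ge\delta\quad\text{in }\mathcal D'(U),\text{ for every }v\in K. \tag{7}
$$
It is a *lower barrier* if the left side is instead $\le-\delta$ for every $v\in K$.

1. A bounded upper semicontinuous (usc) function $u$ on $Q_T$ is a *subsolution* if $u-\Theta$ has no local maximum for any upper barrier $\Theta$.
2. A bounded lsc function $u$ on $Q_T$ is a *supersolution* if $u-\Theta$ has no local minimum for any lower barrier $\Theta$.
3. A *solution* of (2) is both a subsolution and a supersolution, and equals $\varphi$ at time $T$.
4. A bounded lsc function $u$ on $Q_T$ is a *bilateral solution* if $u-\Theta$ has no local minimum for any barrier of either kind, and
$$
u(T,x)=\varphi(x)=\liminf_{t\uparrow T,\ y\to x}u(t,y).
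$$

We say that *comparison holds* if $u\le w$ for every subsolution $u$ and supersolution $w$ with $u(T,\cdot)\le w(T,\cdot)$.

**Remark 2.** These notions do not change when $H$ is modified on a null subset of $Q$. For $H$ continuous in $x$, they are the $L^1$-viscosity and $L^1$-bilateral solutions of [21, 22, 11]. For $H$ of bounded directional variation, they are the viscosity solutions defined through $H_*$ and $H^*$. See Theorem 4.4.

Let $\mathscr H_L(z)$ be the set of Hamiltonians (3) in which $\mathcal H$ is Borel, satisfies (H1) for each $\zeta\in\mathbb R^m$, and obeys
$$
|\mathcal H(t,x,\zeta,p)-\mathcal H(t,y,\zeta',p)|\le L\min\{1,|x-y|+|\zeta-\zeta'|\}(1+|p|).
$$
We write $H_n\rightharpoonup H$ if $H_n(\cdot,\cdot,p)\to H(\cdot,\cdot,p)$ weakly-$*$ in $L^\infty(Q)$ for every $p$. Whenever comparison holds, (2) has exactly one solution for each $\varphi\in BUC(\mathbb R^N)$, by Theorem 4.6.

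**Theorem 3.2.** *For a bounded Borel map $z:\overline Q\to\mathbb R^m$, the following are equivalent.*

*(i) For every $L$, comparison holds for all $H\in\mathscr H_L(z)$. Moreover, if $H_n\rightharpoonup H$ in $\mathscr H_L(z)$, the solutions with a given datum $\varphi\in BUC(\mathbb R^N)$ converge locally uniformly in $Q_T$ to the solution for $H$.*

*(ii) The map $z$ coincides a.e. with a bounded Borel map $\tilde z$ such that $d^{\tilde z}$ satisfies (D0) and (D+).*

**Theorem 3.3.** *Assume (D0). Comparison holds for every $H$ satisfying (H1)–(H2), with any $L$, if and only if (D+) holds. If (D+) fails, comparison fails for a linear equation with a Lipschitz final datum.*

For control problems we assume the following.

**(HF)** The map $f:\overline Q\times A\to K$ is Borel and continuous in $a$, and $|f(t,x,a)-f(t,y,a)|\le Ld_t(x,y)$.

Given a bounded $\varphi$, let $\vartheta(t,x)$ be the infimum of $\varphi(y(T))$ over all controls and all solutions of $\dot y=f(s,y,\alpha(s))$ with $y(t)=x$. The Hamiltonian is
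$$
H(t,x,p)=\max_{a\in A}\{-p\cdot f(t,x,a)\}. \tag{8}
$$

**Theorem 3.4.** *Assume (D0). If (D−) holds, then for every $f$ satisfying (HF) and every bounded $\varphi$, the function $\vartheta_*$ is the unique bilateral solution for (8) with final datum $\varphi_*$. If (D−) fails, some such problem, with a one-point target, has two bilateral solutions.*

For $d=\min\{1,|x-y|\}$ this gives [11, Theorem 3.2].

### 3.1 Proofs of the characterizations

**Lemma 3.5.** *Two curves of $\Gamma$ are solutions of a common $d$-field if and only if, for some $L$,*
$$
|\dot\gamma_1(t)-\dot\gamma_2(t)|\le L\,d_t(\gamma_1(t),\gamma_2(t))\quad\text{a.e.} \tag{9}
$$
*If $d=d^z$, the field $F$ can be chosen so that $-F\cdot p\in\mathscr H_L(z)$.*

**Proof.** Necessity is clear. For sufficiency, choose Borel $K$-valued representatives of the derivatives for which (9) holds everywhere. Set
$$
F(t,x)=\dot\gamma_1(t)+(\dot\gamma_2(t)-\dot\gamma_1(t))\min\Big\{1,\frac{d_t(x,\gamma_1(t))}{d_t(\gamma_2(t),\gamma_1(t))}\Big\},
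$$
with $F=\dot\gamma_1$ when the denominator vanishes. This is a $d$-field with constant $L$, and both curves are solutions. For $d=d^z$ the formula has the required dependence on $(x,z(t,x))$. ∎

In particular, for $d=d^z$ it suffices to check (D±) on the equations (4).

A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $A$. Its *relaxed trajectories* are the solutions of the $d$-field $f(t,x,\nu_t)=\int f(t,x,a)\,\nu_t(da)$. We use three standard facts [24]. Relaxed controls form a compact metrizable set for convergence against bounded Carathéodory functions. Ordinary controls are dense in this set. Relaxed trajectories are exactly the solutions of $\dot y\in\operatorname{co}f(t,y,A)$.

**Lemma 3.6.** *Assume (D0) and (HF).*

*(a) If $\nu^n\to\nu$, and trajectories $y_n$ of $\nu^n$ converge to $y$, then $y$ is a trajectory of $\nu$.*

*(b) Every $d$-field has a solution through every point of $\overline Q$.*

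*(c) For every $p$, through every point there passes a relaxed trajectory with $p\cdot\dot y+H(t,y,p)=0$ a.e.*

**Proof.** By (D0), $f(t,y_n,\nu^n_t)-f(t,y,\nu^n_t)\to0$ in $L^1$. Since $f(t,y(t),a)$ is a Carathéodory function, (a) follows.

For (b), apply Schauder's theorem to the continuous map $\gamma\mapsto x_0+\int_{t_0}^{\cdot}F(s,\gamma(s))\,ds$ of the compact convex set $\Gamma(t_0,x_0)$.

For (c), associate with $\gamma\in\Gamma(t_0,x_0)$ all the curves $x_0+\int_{t_0}^{\cdot}f(s,\gamma,\nu_s)\,ds$ for which
$$
\int_0^T\big[p\cdot f(s,\gamma,\nu_s)+H(s,\gamma,p)\big]\,ds=0 .
$$
This set is convex, and it is nonempty by measurable selection. The graph of the correspondence is closed, as in (a). The Kakutani-Fan theorem gives a fixed point. The integrand is nonnegative, so it vanishes a.e. ∎

**Proof of Theorem 3.4.** Let $V(t,x)$ be the minimum of $\varphi_*(y(T))$ over the relaxed trajectories through $(t,x)$.

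*Step 1. Under (D0) alone, $V$ is a bilateral solution.* By Lemma 3.6 the minimum exists and $V$ is lsc. By concatenation, $V$ is nondecreasing along relaxed trajectories. Following one of them backward from $(T,x)$ gives the final condition.

Suppose that $V-\Theta$ has a local minimum at $P$. If $\Theta$ is a lower barrier, take an optimal trajectory from $P$. Since $p\cdot\dot y+H\ge0$, Lemma 4.3(b) shows that $\Theta$ increases strictly along it, while $V$ stays constant. This is a contradiction.

If $\Theta$ is an upper barrier, follow the trajectory of Lemma 3.6(c) backward from $P$. In this direction $\Theta$ increases strictly and $V$ does not increase. This is again a contradiction.

*Step 2. Under (D−), $V=\vartheta_*$.* Clearly $V\le\vartheta_*$. Let $y$ be optimal at $(t,x)$, with relaxed control $\nu$. Choose ordinary controls $\alpha_n\to\nu$, and points $x_n\to y(T)$ with $\varphi(x_n)\to\varphi_*(y(T))$. Let $y_n$ be a trajectory of $\alpha_n$ ending at $x_n$. By Lemma 3.6(a) and (D−), $y_n\to y$. Since $\vartheta(t,y_n(t))\le\varphi(x_n)$, we get $\vartheta_*\le V$.

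*Step 3. Uniqueness under (D−).* Let $u$ be a bilateral solution. Proposition 4.9 gives $u\ge V$.

For the converse, fix $s\in(0,T)$ and a relaxed trajectory $y$ with control $\nu$. Set $F(t,x)=f(t,x,\nu_t)$. Since $-F\cdot p\le H$, upper barriers for $-F\cdot p$ are upper barriers for $H$. Reversing time exchanges the two kinds of barriers. Hence $u(T-t,x)$ is a supersolution on $(0,T-s]\times\mathbb R^N$ for the dynamics $-F(T-t,x)$, with velocity set $-K$.

Choose $(t_n,x_n)\to(T,y(T))$ with $s<t_n<T$ and $u(t_n,x_n)\to\varphi_*(y(T))$. Proposition 4.9, applied to the reversed problem, gives solutions $y_n$ of $F$ on $[s,t_n]$ such that
$$
y_n(t_n)=x_n,\qquad u(s,y_n(s))\le u(t_n,x_n).
$$
Extend them to $[0,T]$ by Lemma 3.6(b). By Lemma 3.6(a) and (D−), they converge to $y$. Thus $u(s,y(s))\le\varphi_*(y(T))$, and so $u\le V$.

*Step 4. Necessity of (D−).* Suppose that two solutions $\gamma_1,\gamma_2$ of a $d$-field $F$ agree at $t_0$ but differ at an earlier time. We may take them equal after $t_0$. Let $u_i$ be zero on the graph of $\gamma_i$ and one elsewhere.

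Through each point there passes a solution of $F$ along which $u_i$ is constant near that point. By Lemma 4.3(b), every barrier for $-F\cdot p$ is strictly monotone along this solution. Hence $u_1$ and $u_2$ are distinct bilateral solutions with the same final datum. ∎

**Proof of Theorem 3.3.** Assume (D+), and apply Theorem 4.8 with $x=y$. The two curves may be taken equal before time $t$. By Lemma 3.5 and (D+), they coincide. Inequality (17) then gives comparison.

If (D+) fails, two curves satisfying (9) agree at some $t_0>0$ and differ at some $t_1>t_0$. Continue both with velocity $v_0$ after $t_1$, and let $F$ be the field of Lemma 3.5. Choose a bounded Lipschitz $\varphi$ which separates their endpoints.

By Step 1 above, the minimum of $\varphi(y(T))$ over the solutions of $F$ through $(t,x)$ is a supersolution for $-F\cdot p$. Applying this to $-\varphi$ shows that the maximum is a subsolution. The two agree at time $T$, and the maximum is strictly larger at $(t_0,\gamma_1(t_0))$. ∎

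**Proof of Theorem 3.2.** Assume (ii). We may replace $z$ by $\tilde z$, and comparison follows from Theorem 3.3. If $H_n\rightharpoonup H$, the half-relaxed limits of the solutions are a subsolution and a supersolution, by Theorem 4.5. Both equal $\varphi$ at time $T$, by the bound in Theorem 4.6. They therefore coincide, which gives (i).

Assume (i). Fix a component $z_j$ and consider the Hamiltonians
$$
H(t,x,p)=-\dot\gamma(t)\cdot p-a(t)z_j(t,x),\qquad \gamma\in\Gamma,\quad |a|\le1 .
$$
They belong to a single class $\mathscr H_L(z)$, and they form a sequentially compact set for $\rightharpoonup$. By (i), their solutions $u_{\gamma,a}$ with $\varphi=0$ form a compact subset of $C(Q_T)$. In particular, these solutions are locally equicontinuous.

The mollified equations are solved by characteristics. Passing to the limit in $L^1_{\rm loc}(\mathbb R^N)$ and using Theorem 4.6, we find for each $t>0$
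$$
u_{\gamma,a}(t,\gamma(t)+h)=\int_t^Ta(s)\,z_j(s,\gamma(s)+h)\,ds\quad\text{for a.e. }h. \tag{10}
$$
Let $z_\varepsilon$ be the convolution of $z$ with $\rho_\varepsilon$ in space only. Integrate (10) against $(\rho_\varepsilon-\rho_{\varepsilon'})(-h)$, and choose $a$ to be the sign of the resulting integrand. Equicontinuity gives
$$
\int_t^T|z_\varepsilon-z_{\varepsilon'}|(s,\gamma(s))\,ds\longrightarrow0\qquad(\varepsilon,\varepsilon'\to0),
$$
uniformly on bounded subsets of $\Gamma$. Since $z$ is bounded, the same holds with $t=0$.

Choose $\varepsilon_n\to0$ such that the integral of $|z_{\varepsilon_{n+1}}-z_{\varepsilon_n}|$ is at most $2^{-n}$ along every curve with $|\gamma(0)|\le n$. Let $\tilde z=\lim z_{\varepsilon_n}$ where the limit exists, and $\tilde z=0$ elsewhere. Then $\tilde z=z$ a.e.

Along every curve, $z_{\varepsilon_n}$ converges to $\tilde z$ for a.e. time. The convergence also holds in $L^1$, uniformly on bounded subsets of $\Gamma$. Each $z_\varepsilon$ is bounded and continuous in $x$, so (D0) holds for $d^{\tilde z}$.

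If (D+) failed for $d^{\tilde z}$, the proof of Theorem 3.3 would give a Hamiltonian in some $\mathscr H_L(\tilde z)$ without comparison. It would agree a.e. with an element of $\mathscr H_L(z)$, contradicting (i). ∎

### 3.2 Lipschitz bounds and directional variation

The next condition asks for a Lipschitz bound only after integration along each curve.

**(DL)** There is $M$ such that $\int_0^Td_t(\gamma(t),\gamma(t)+h)\,dt\le M|h|$ for all $\gamma\in\Gamma$ and $h\in\mathbb R^N$.

**Theorem 3.7.** *Condition (DL) implies (D0), (D+) and (D−). Under (DL) and (H1)–(H2), the solution with a bounded Lipschitz datum satisfies*
$$
|u(t,x)-u(t,y)|\le(\operatorname{Lip}\varphi+cLM)\,e^{cLM}|x-y|, \tag{11}
$$
*where $c$ depends only on $N$.*

*Conversely, let $z$ satisfy the conditions of Theorem 3.2. Suppose that for each $L$ the solutions with $\varphi=0$ and $H\in\mathscr H_L(z)$ have a common Lipschitz constant in $x$. Then $d^{\tilde z}$ satisfies (DL).*

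**Proof.** Set
$$
e_\varepsilon(t,x)=\int\rho_\varepsilon(h)\,d_t(x,x-h)\,dh,\qquad k_\varepsilon(t,x)=\int|D\rho_\varepsilon(h)|\,d_t(x,x-h)\,dh.
$$
By (DL), their integrals along any curve of $\Gamma$ are at most $M\varepsilon$ and $cM$ respectively, where $c=\int|h||D\rho_1|\,dh$.

For $g=d_t(\cdot,y)$, the triangle inequality gives $|g-g*\rho_\varepsilon|\le e_\varepsilon$ and $|D(g*\rho_\varepsilon)|\le k_\varepsilon$. Hence
$$
d_t(x,y)\le e_\varepsilon(t,x)+e_\varepsilon(t,y)+|x-y|\int_0^1k_\varepsilon(t,\lambda x+(1-\lambda)y)\,d\lambda. \tag{12}
$$
The set $\Gamma$ is convex. Integrating (12) along two curves and letting $\varepsilon\to0$, we get, for every interval $I$,
$$
\int_Id_t(\gamma_1,\gamma_2)\,dt\le cM\sup_I|\gamma_1-\gamma_2|.
$$
This proves (D0). If (9) holds on $I$, then (12) and Gronwall's lemma give, as $\varepsilon\to0$,
$$
|\gamma_1(t)-\gamma_2(t)|\le e^{cLM}|\gamma_1(s)-\gamma_2(s)|\qquad(s,t\in I). \tag{13}
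$$
This proves (D±). Inserting the last two estimates in (17), with $w=u$, proves (11).

For the converse, (10) holds with $\tilde z$ for every $h$, since both sides are continuous. Subtract its values at $h$ and at $0$, choose $a$ to be the sign of the integrand, and let $t\to0$. ∎

**Lemma 3.8.** *Let $z$, defined on $\overline Q$, have bounded directional variation with respect to $K$. Suppose that $|z(t,x)-z(t,y)|$ is Borel. Then this pseudodistance satisfies (DL). Moreover, for each $\gamma\in\Gamma$, the map $z$ is continuous at $(t,\gamma(t))$ for all but countably many $t$.*

**Proof.** Let $W(P)$ be the supremum of the sums in Definition 2.1 over the chains ending at $P$. Then $W$ is bounded, and $|z(P')-z(P)|\le W(P')-W(P)$ whenever $P\prec P'$. In particular, $\omega(t)=W(t,\gamma(t))$ is nondecreasing.

For $\tau<t<T-\tau$, consider the points $P$ with
$$
(t-\tau,\gamma(t-\tau))\prec P\prec(t+\tau,\gamma(t+\tau)).
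$$
They form a neighborhood of $(t,\gamma(t))$ which contains $\{t\}\times B_{\eta\tau}(\gamma(t))$. The oscillation of $z$ on this set is at most $2[\omega(t+\tau)-\omega(t-\tau)]$. This gives continuity wherever $\omega$ is continuous.

Taking $\tau=|h|/\eta$ and integrating in $t$, we bound the integral in (DL) by $4\tau(\sup W+\sup|z|)$. ∎

In the next statement the velocity set may change from point to point, and solutions have their usual meaning. We give functions of $p$ the norm $\sup_p|G(p)|/(1+|p|)$.

**Theorem 3.9.** *Let $H$ satisfy (H1) with $K=B_c$ for some $c>0$. Suppose that every point of $Q$ has a neighborhood $U$ and a compact convex set $K_U$ with the following properties: (H1) holds on $U$ with $K_U$, and $(t,x)\mapsto H(t,x,\cdot)$ has bounded directional variation on $U$ with respect to $K_U$.*

*Then comparison holds between bounded usc viscosity solutions of $-u_t+H_*\le0$ and bounded lsc viscosity solutions of $-w_t+H^*\ge0$. For each $\varphi\in BUC(\mathbb R^N)$ there is exactly one bounded continuous solution in this sense.*

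**Proof.** Suppose first that one set $K_U$ works on the whole strip. Let $d_t(x,y)$ be the norm of $H(t,x,\cdot)-H(t,y,\cdot)$. Comparison then follows from Lemma 3.8 and Theorems 3.7, 3.3 and 4.4.

In general, suppose that $u\le w$ at time $T$ but $u>w$ at some point with time $t_1$. For small $\kappa>0$, the same is true of the subsolution $u_\kappa=u-\kappa(\langle x\rangle+c(T-t))$. The set $\{u_\kappa\ge w,\ t\ge t_1\}$ is compact and does not meet $\{t=T\}$. Let $P_0=(t_0,x_0)$ be a point of this set with maximal time.

Take $U$, $K_U$ and $\prec$ at $P_0$, and take $v\in K_U$. For small $s>0$, the set
$$
U'=\{P:\ P_0-s(1,v)\prec P\prec P_0+s(1,v)\}
$$
is a neighborhood of $P_0$ contained in $U\cap Q$. Let $H'=H$ on $U'$, and $H'=-v\cdot p$ elsewhere. A chain enters and leaves $U'$ at most once, so the first case applies to $H'$.

Choose $\tau$ such that $C=[t_0-\tau,t_0+\tau]\times B_{4c\tau}(x_0)$ lies in the interior of $U'$. By the choice of $t_0$, there is $\sigma>0$ with $u_\kappa+\sigma\le w$ on the face $t=t_0+\tau$ of $C$. Let $S$ bound $|u_\kappa|+\sigma$ and $|w|$ on $C$, and set
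$$
\chi=\lambda\big(|x-x_0|-c(t-t_0+\tau)\big)_+^2,
$$
$$
u'=\max\{u_\kappa+\sigma-\chi,\ -S-L(T-t)\},\qquad w'=\min\{w+\chi,\ S+L(T-t)\}.
$$
We have $-\chi_t=c|D\chi|$. For large $\lambda$, both functions equal their second entry when $|x-x_0|\ge3c\tau$. They are therefore a subsolution and a supersolution for $H'$ on $(t_0-\tau,t_0+\tau]\times\mathbb R^N$, and they are ordered at the final time. The first case gives $u_\kappa(P_0)+\sigma\le w(P_0)$, a contradiction.

Existence follows from Theorems 4.4 and 4.6. ∎

Comparison of this form is the uniqueness hypothesis in the convergence theorem of Barles and Souganidis [5] for monotone schemes.

### 3.3 Two examples

**Dense interfaces.** Let $(t_j,\xi_j)_{j\ge1}$ be dense in $\mathbb R\times B_{1/2}$, and set
$$
z(t,x)=\sum_{j\ge1}2^{-j}\mathbf 1_{\{t>t_j+\xi_j\cdot x\}},\qquad H=z(t,x)|p_1|-(1-z(t,x))|p_2|.
$$
For $K=B_1$ and $\eta<1$, the function $z$ is monotone for $\prec$. Theorems 3.7 and 3.9 give a unique Lipschitz solution for each bounded Lipschitz datum. This Hamiltonian is nonconvex, noncoercive, and discontinuous across a dense family of crossing hyperplanes.

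**Bounded variation cannot be replaced by finite $r$-variation.** Take $N=1$, $K=[1,2]$ and $k\ge1$. Let $z(x)=x^ke^{i/x^k}\in\mathbb C$ on $(0,1]$, extended continuously by constants.

The bounds $|z|\le x^k$ and $|z'|\le2k/x$ show that $z$ is Hölder continuous with exponent $k/(k+1)$. Changing $k$ only reparametrizes the curve, so $z$ has finite $r$-variation for every $r>1$.

For small $s=t-t_0\ge0$, let $\gamma_1=s$ and $\gamma_2=s+\frac\pi ks^{k+1}$. Then $\gamma_2^{-k}=s^{-k}-\pi+o(1)$, and therefore
$$
|z(\gamma_2)-z(\gamma_1)|=(2+o(1))s^k,\qquad \dot\gamma_2-\dot\gamma_1=\frac{\pi(k+1)}ks^k .
$$
Extended with equal velocities, these curves satisfy (9), so (D+) fails. Thus comparison can fail for a coefficient that every trajectory crosses transversally, with Hölder exponent arbitrarily close to one.

## 4 Properties of the solutions

Let $E$ be a separable Banach space. A bounded Borel map $e:\overline Q\to E$ has *continuous trace* if $\gamma\mapsto e[\gamma]:=e(\cdot,\gamma(\cdot))$ is continuous from $\Gamma$ to $L^1(0,T;E)$.

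Under (D0), (H1) and (H2), the Hamiltonian has continuous trace as a map into $C(B_R)$, for every $R$. By the triangle inequality, $d$ has continuous trace on $[0,T]\times\mathbb R^{2N}$, with velocity set $K\times K$.

**Lemma 4.1.** *If $e$ has continuous trace, then $e^\varepsilon[\gamma]\to e[\gamma]$ in $L^1$, uniformly on bounded subsets of $\Gamma$.*

**Proof.** Let $0<s<\varepsilon$ and $|h|\le\varepsilon$. Prolong $\gamma$ with velocity $v_0$, and set $\tilde\gamma=\gamma(\cdot+s)-h\in\Gamma$. Then
$$
\int_s^T|e(t-s,\gamma(t)-h)-e(t,\gamma(t))|\,dt\le\|e[\tilde\gamma]-e[\gamma]\|_{L^1}+\int_s^T|e[\gamma](t-s)-e[\gamma](t)|\,dt.
$$
On a compact set of curves the trace map is uniformly continuous, and its image is compact in $L^1$. Both terms therefore tend to zero uniformly. The interval $(0,s)$ contributes $O(\varepsilon)$. Averaging over $(s,h)$ completes the proof. ∎

**Lemma 4.2.** *Let $\Lambda:\overline Q\to C(K)$ have continuous trace, and let $g$ be bounded and Lipschitz. Then*
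$$
\Phi(t,x)=\sup_{\gamma\in\Gamma(t,x)}\Big\{g(\gamma(T))-\int_t^T\Lambda(s,\gamma,\dot\gamma)\,ds\Big\}
$$
*is continuous on $\overline Q$ and satisfies $|\Phi-g|\le C(T-t)$. For each $v\in K$, we have $\partial_v\Phi\le\Lambda(\cdot,\cdot,v)$ in $\mathcal D'(Q)$.*

**Proof.** Write $\gamma=x+\gamma_0-\gamma_0(t)$, with $\gamma_0\in\Gamma(0,0)$. The quantity in braces is locally equicontinuous in $(t,x)$, because the trace map is uniformly continuous on compact sets. The bound is immediate.

Starting with a segment of velocity $v$ gives
$$
\Phi(t+\tau,x+\tau v)-\Phi(t,x)\le\int_0^\tau\Lambda(t+s,x+sv,v)\,ds.
$$
Divide by $\tau$ and pass to the limit in distributions. ∎

For a real function $e$ with continuous trace, define its *potential*
$$
\mathcal Pe(t,x)=\max_{\gamma\in\Gamma(t,x)}\int_t^Te(s,\gamma(s))\,ds.
$$
By Lemma 4.2, it is bounded and continuous, it vanishes at time $T$, and $-\partial_v\mathcal Pe\ge e$ for all $v\in K$.

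**Lemma 4.3.** *Assume (H1), and let $\Theta$ satisfy (7).*

*(a) On compact subsets of $U$, $-\Theta^\varepsilon_t+H^\varepsilon(t,x,D\Theta^\varepsilon)\ge\delta$ for small $\varepsilon$.*

*(b) If $H(\cdot,\cdot,p)$ has continuous trace, then along any $\gamma\in\Gamma$, while its graph stays in $U$,*
$$
\frac d{dt}\Theta(t,\gamma(t))\le p\cdot\dot\gamma+H(t,\gamma,p)-\delta\quad\text{in distributions.} \tag{14}
$$

*(c) Let $u$ be a subsolution. Suppose that $G$ is continuous, $e$ has continuous trace, and $G\le H+e$. Then $u-\mathcal Pe$ is a classical viscosity subsolution for $G$.*

*The symmetric statements hold for lower barriers and supersolutions.*

**Proof.** Mollifying (7) gives $-\partial_v\Theta^\varepsilon+v\cdot p+H^\varepsilon(t,x,p)\ge\delta$ pointwise, for every $v\in K$. Minimizing over $v$ and using (H1) gives (a). Taking $v=\dot\gamma(t)$, integrating, and applying Lemma 4.1 gives (b).

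For (c), let $\phi\in C^1$ satisfy $-\phi_t+G(P,D\phi)>0$ at a point $P$. Then $\phi+\mathcal Pe$ is an upper barrier near $P$, with $p=D\phi(P)$. So $u-\mathcal Pe-\phi$ cannot have a local maximum at $P$. ∎

Adding $\pm|P-P_0|^2$ to a barrier gives a barrier near $P_0$. We may therefore always assume that local extrema are strict.

### 4.1 Consistency

Let $u$ be bounded and semicontinuous. A *contact point* means a local maximum when $u$ is considered as a usc function, and a local minimum when it is considered as an lsc function. Consider three properties.

**(A)** $u-\Theta$ has no contact point for any upper barrier $\Theta$.

**(B)** If $\phi\in C^1$, $b\in L^1(0,T)$, and $P_0=(t_0,x_0)$ is a contact point of $u-\phi-\int_0^tb$, then
$$
\lim_{r\to0}\ \operatorname*{ess\,inf}_{|t-t_0|\le r}\ \inf_{x\in B_r(x_0)}\{H(t,x,D\phi(P_0))-b(t)\}\le\phi_t(P_0). \tag{15}
$$

**(C)** If $\phi\in C^1$, then $-\phi_t+H_*(t,x,D\phi)\le0$ at every contact point of $u-\phi$.

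Property (B) is the inequality in [11, Definitions 3.1 and 4.3, and Remark 7].

**Theorem 4.4 (Consistency).** *Assume (H1). Then (A) implies (B), and (B) implies (C).*

*If $H$ is continuous in $x$, then (B) implies (A).*

*If, for every $p$ and $\gamma\in\Gamma$, the function $H(\cdot,\cdot,p)$ is continuous at $(t,\gamma(t))$ for a.e. $t$, then (C) implies (A).*

*The symmetric statements hold for lower barriers.*

**Proof.** If (15) fails, then $\phi+\int_0^tb$ is an upper barrier near $P_0$. Thus (A) implies (B). Taking $b=0$ gives (C).

For the converses, let $\Theta$ satisfy (7), and suppose that $u-\Theta$ has a strict contact point $P_0$. Put $h=H(\cdot,\cdot,p)$.

If $H$ is continuous in $x$, then $b_\varepsilon(t)=-\max_{B_1(x_0)}|h^\varepsilon-h|(t,\cdot)$ tends to zero in $L^1$. Mollifying (7) and using (H1), we get near $P_0$
$$
-\Theta^\varepsilon_t+H(t,x,D\Theta^\varepsilon)\ge\delta+h-h^\varepsilon\ge\delta+b_\varepsilon(t).
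$$
For small $\varepsilon$, the function $u-\Theta^\varepsilon-\int_0^tb_\varepsilon$ has a contact point near $P_0$. This contradicts (B).

In the last case $h$ has continuous trace, by dominated convergence. Set $h_n(P)=\inf_{P'}\{h(P')+n|P-P'|\}$. The integrals of $h-h_n$ along curves are continuous on $\Gamma$ and decrease to zero. By Dini's theorem, $\mathcal P(h-h_n)\to0$ locally uniformly.

Take $n$ large and then $\varepsilon$ small. The function $\phi=(\Theta+\mathcal P(h-h_n))^\varepsilon$ satisfies
$$
-\phi_t+H(t,x,D\phi)\ge\delta+h-h_n^\varepsilon\ge\delta/2
$$
in a fixed neighborhood of $P_0$, and $u-\phi$ has a contact point there. This contradicts (C). ∎

### 4.2 Stability

The next result extends [3] and [11, Theorem 4.6] to Hamiltonians satisfying (H1)–(H2), which may be discontinuous in $x$.

**Theorem 4.5 (Stability with respect to $H$).** *Assume (D0). Let $H_n$ and $H$ satisfy (H1)–(H2) with the same $L$, and let $H_n\rightharpoonup H$. The upper half-relaxed limit of a bounded sequence of subsolutions for $H_n$ is a subsolution for $H$. The lower half-relaxed limit of a bounded sequence of supersolutions is a supersolution.*

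**Proof.** Let $\Theta$ satisfy (7), and set $e_n=(H-H_n)(\cdot,\cdot,p)$. Then $\Theta+\mathcal Pe_n$ is an upper barrier for $H_n$.

By (H2) and (D0), the functions $J_n(t,\gamma)=\int_t^Te_n(s,\gamma(s))\,ds$ are equicontinuous on $[0,T]\times\Gamma$. Weak convergence gives
$$
\int\rho_\varepsilon(h)J_n(t,\gamma+h)\,dh\to0\qquad\text{for every }\varepsilon>0.
$$
Hence $J_n\to0$ pointwise, and so uniformly on compact sets. Thus $\mathcal Pe_n\to0$ locally uniformly.

Let $u$ be the upper limit of the subsolutions $u_n$. A strict local maximum of $u-\Theta$ would produce local maxima of $u_n-\Theta-\mathcal Pe_n$ along a subsequence, which is impossible. For lower barriers, use $\Theta-\mathcal P(-e_n)$. ∎

**Theorem 4.6 (Existence).** *Assume (H1), and suppose that comparison holds. For $\varphi\in BUC(\mathbb R^N)$, the classical viscosity solutions $u_\varepsilon$ for $H^\varepsilon$ converge locally uniformly in $Q_T$ to the unique solution $u$ of (2). Moreover, $|u-\varphi|\le\omega(T-t)$ for a modulus $\omega$ depending only on $\varphi$, $K$ and $L$.*

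**Proof.** The Hamiltonian $H^\varepsilon$ satisfies (H1), and it is Lipschitz in $(t,x)$ with constant $C_\varepsilon(1+|p|)$. So $u_\varepsilon$ exists by the classical theory [2].

Let $\varphi'$ be smooth and Lipschitz, with $|\varphi'-\varphi|\le\sigma$. Comparison with $\varphi'\pm(\sigma+C_\sigma(T-t))$ gives the stated bound for $u_\varepsilon$.

By Lemma 4.3(a), $u_\varepsilon-\Theta^\varepsilon$ has no local maximum on a given compact subset of $U$ when $\Theta$ is an upper barrier and $\varepsilon$ is small. Hence the upper half-relaxed limit of $u_\varepsilon$ is a subsolution. Likewise, the lower limit is a supersolution. They agree at time $T$, so they coincide. ∎

### 4.3 Uniqueness

We first treat concave Hamiltonians whose dependence on $(t,x)$ lies entirely in a running cost.

**Lemma 4.7.** *Let $\Lambda:\overline Q\to C(K)$ have continuous trace and be convex in $v$. Fix $(t,x)\in Q$. The functional $I(\gamma)=\int_t^T\Lambda(s,\gamma,\dot\gamma)\,ds$ is lsc on $\Gamma$. Every subsolution $w$ for the Hamiltonian $H_\Lambda=\min_{v\in K}\{-v\cdot p+\Lambda(\cdot,\cdot,v)\}$ satisfies*
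$$
w(t,x)\le\max_{\gamma\in\Gamma(t,x)}\{w(T,\gamma(T))-I(\gamma)\}. \tag{16}
$$

**Proof.** If $\gamma_n\to\gamma$, then $I(\gamma_n)=\int_t^T\Lambda(s,\gamma,\dot\gamma_n)\,ds+o(1)$, and $\dot\gamma_n$ converges weakly to $\dot\gamma$. Lower semicontinuity follows from convexity.

Let $g\ge w(T,\cdot)$ be bounded and Lipschitz, and let $\Phi$ be as in Lemma 4.2. Put $e=\|\Lambda^\varepsilon-\Lambda\|_{C(K)}$. By Lemma 4.3(c), $w-\mathcal Pe$ is a classical viscosity subsolution for $H_{\Lambda^\varepsilon}$.

For $\varepsilon<t_1<t$, $\kappa>0$ and $C=1+\max_K|v|$, set
$$
\phi(s,y)=\Phi^\varepsilon(s,y)+\kappa\Big[\frac1{s-t_1}+\langle y\rangle+C(T-s)\Big].
$$
Lemma 4.2 gives $-\partial_v\phi+\Lambda^\varepsilon(\cdot,\cdot,v)\ge\kappa$ for every $v\in K$. So $\phi$ is a smooth strict supersolution.

The function $w-\mathcal Pe-\phi$ attains its maximum on $(t_1,T]\times\mathbb R^N$. This must happen at time $T$, where the function is at most $g-\Phi^\varepsilon(T,\cdot)=O(\varepsilon)$. By Lemma 4.1, $\mathcal Pe(t,x)\to0$. Letting $\varepsilon\to0$ and then $\kappa\to0$, we obtain $w(t,x)\le\Phi(t,x)$.

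Finally, let $g$ decrease to $w(T,\cdot)$. For a decreasing sequence of usc functions on the compact set $\Gamma(t,x)$, the maxima converge to the maximum of the limit. This gives (16). ∎

**Theorem 4.8 (Coupling inequality).** *Assume (D0), (H1) and (H2). Let $u$ be a subsolution and $w$ a supersolution. For every $t\in(0,T)$ and $x,y\in\mathbb R^N$, there are $\gamma_1\in\Gamma(t,x)$ and $\gamma_2\in\Gamma(t,y)$ which satisfy (9) on $(t,T)$ and*
$$
u(t,x)-w(t,y)\le u(T,\gamma_1(T))-w(T,\gamma_2(T))+L\int_t^Td_s(\gamma_1(s),\gamma_2(s))\,ds. \tag{17}
$$

**Proof.** *Step 1. Continuous Hamiltonians.* The error $H^\varepsilon-H$ grows with $p$, and no gradient bound is available. We therefore use $H^\varepsilon$ only on a ball $B_R$, and extend it by means of (H1):
$$
G_-(t,x,p)=\max_{r\in B_R}\min_{v\in K}\{H^\varepsilon(t,x,r)-v\cdot(p-r)\},
$$
$$
G_+(t,x,p)=\min_{r\in B_R}\max_{v\in K}\{H^\varepsilon(t,x,r)-v\cdot(p-r)\}.
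$$
Let $e=\|H^\varepsilon-H\|_{C(B_R)}$, which has continuous trace. By (H1), $G_-\le H+e$ and $G_+\ge H-e$ for all $p$. Lemma 4.3(c) shows that $\bar u=u-\mathcal Pe$ is a classical viscosity subsolution for $G_-$. Likewise, $\bar w=w+\mathcal Pe$ is a classical viscosity supersolution for $G_+$.

*Step 2. Doubling the state.* The function $Z(t,x,y)=\bar u(t,x)-\bar w(t,y)$ satisfies, in the viscosity sense,
$$
-Z_t+G_-(t,x,D_xZ)-G_+(t,y,-D_yZ)\le0.
$$
Indeed, near a strict maximum of $Z-\phi$, maximize $\bar u(t,x)-\bar w(s,y)-\phi(t,x,y)-(t-s)^2/\sigma$. Subtract the two viscosity inequalities and let $\sigma\to0$.

Let $d^\varepsilon$ be the mollification of $d$ in $t$, $x$ and $y$. By (H2),
$$
H^\varepsilon(t,x,r)-H^\varepsilon(t,y,r)\ge-L\,d^\varepsilon_t(x,y)(1+|r|).
$$
Choosing the same $r$ in $G_-$ and $G_+$, we obtain
$$
G_-(t,x,p)-G_+(t,y,-p')\ge\max_{r\in B_R}\min_{v,v'\in K}\big\{-v\cdot p-v'\cdot p'+r\cdot(v-v')-Ld^\varepsilon(1+|r|)\big\}.
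$$
The expression in braces is concave in $r$ and affine in $(v,v')$. By the minimax theorem, the right side equals
$$
\min_{v,v'\in K}\big\{-v\cdot p-v'\cdot p'+R\,(|v-v'|-Ld^\varepsilon)_+-Ld^\varepsilon\big\}.
$$
This is a continuous Hamiltonian of the form $H_\Lambda$ on $\mathbb R^{2N}$, with velocity set $K\times K$ and a cost that is convex in $(v,v')$. By Theorem 4.4, Lemma 4.7 applies to $Z$.

*Step 3. Passage to the limit.* Keep $R$ fixed and let $\varepsilon\to0$. By Lemma 4.1, $\mathcal Pe\to0$ locally uniformly. Also, $d^\varepsilon\to d$ in $L^1$ along the pairs of $\Gamma(t,x)\times\Gamma(t,y)$, uniformly. Hence
$$
u(t,x)-w(t,y)\le\max_{\gamma_1,\gamma_2}\Big\{u(T,\gamma_1(T))-w(T,\gamma_2(T))+L\int_t^Td_s(\gamma_1,\gamma_2)\,ds-R\,\Pi(\gamma_1,\gamma_2)\Big\},
$$
where
$$
\Pi(\gamma_1,\gamma_2)=\int_t^T\big(|\dot\gamma_1-\dot\gamma_2|-Ld_s(\gamma_1,\gamma_2)\big)_+\,ds.
$$
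Since $u$, $w$ and $d$ are bounded, the maximizers satisfy $\Pi\le C/R$. As $R\to\infty$, a subsequence of them converges. By Lemma 4.7, $\Pi$ is lsc, so it vanishes at the limit. This is (9). The remaining terms are usc in the pair of curves, and (17) follows. ∎

The same argument in one variable gives the fact used for lsc solutions.

**Proposition 4.9.** *Assume (D0) and (HF), and let $u$ be a supersolution for (8). For every $(t,x)\in Q$ there is $\gamma\in\Gamma(t,x)$ such that $\dot\gamma\in\operatorname{co}f(s,\gamma,A)$ a.e. on $(t,T)$ and $u(T,\gamma(T))\le u(t,x)$.*

**Proof.** The function $-u$ is a subsolution for the Hamiltonian $\min_a\{-p\cdot f(t,x,a)\}$. This Hamiltonian is at least $H_\Lambda$, where
$$
\Lambda(t,x,v)=R\operatorname{dist}\big(v,\operatorname{co}f(t,x,A)\big).
$$
So $-u$ is also a subsolution for $H_\Lambda$. The cost $\Lambda$ is convex in $v$, and it has continuous trace by (HF) and (D0). Lemma 4.7 gives curves $\gamma_R\in\Gamma(t,x)$ with
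$$
u(T,\gamma_R(T))+R\int_t^T\operatorname{dist}\big(\dot\gamma_R,\operatorname{co}f(s,\gamma_R,A)\big)\,ds\le u(t,x).
$$
By lower semicontinuity, any limit point of $\gamma_R$ as $R\to\infty$ has the required properties. ∎
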